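\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amsfonts,amssymb,times,fullpage}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Proj}{\mathcal{P}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\Sighat}{\widehat{\Sigma}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{var}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\allowdisplaybreaks

\begin{document}

\begin{center}
{\LARGE\bf Bootstrapping multivariate linear regression models\\[4pt]
with many responses}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Joint inference about the coefficient matrix of a multivariate linear
regression is usually based on a Wald matrix, which requires inverting the
residual covariance matrix. \citet{eck} justified the residual bootstrap for
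this purpose when the number of responses $r$ is fixed. We let $r$ grow with
the sample size $n$, without assuming that the errors have independent
components. Under a fourth moment condition, the same bootstrap is consistent
for the Wald matrix of the slopes when $r=o(n)$. For the whole coefficient
matrix it is consistent under a truncated moment condition, which is also
necessary when the errors are symmetric and the model has an intercept. With
six moments this condition is $r=o(n^{4/5})$, whereas exact normal theory can
fail at order $n^{2/3}$. We also give a skewness-corrected parametric bootstrap
that is consistent for the whole matrix when $r=o(n)$. Three examples show
where the thresholds are attained.
\end{abstract}

\section{Introduction}

Many studies record a large number of responses on each unit and relate them to
a few predictors. The classical procedures for such data, due to Hotelling,
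Wilks, Lawley, Pillai and Roy, account for associations among the responses by
standardizing the estimated coefficients with the residual covariance matrix.
Their exact distributions are known for normal errors, and the bootstrap is a
natural way to calibrate them for other errors. We ask how many responses such
a calibration can tolerate.

Write $n$, $p$ and $r$ for the numbers of observations, predictors and
responses. \citet{freedman} proved the validity of the residual bootstrap for
$r=1$. Theorem~1 of \citet{eck} extends this to every fixed $r$ under finite
fourth moments, and covers the studentized coefficient matrix; see also
\citet{davenport}. The case of growing $p$ with one response is studied by
\citet{bf83}, \citet{mammen} and \citet{elkaroui}. For growing $r$, the
bootstrap results known to us avoid inverting the estimated covariance matrix.
\citet{fang} bootstrap the norm of an unstudentized isotropic mean in dimension
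$o(n^{3/4})$ under fourth moments, and in dimension $o(n)$ under sub-Gaussian
tails. \citet{lou} use a multiplier bootstrap for an unstudentized quadratic
statistic in multivariate regression. For generalized linear models,
\citet{choudhury} obtain bootstrap approximations over convex sets and over
balls with $o(n^{2/5})$ and $o(n^{1/2})$ parameters, respectively. Limit
theorems for the studentized statistics themselves allow $r$ proportional to
$n$ \citep{pan,bjyz,he}, but they assume normal errors or linear images of
independent components, and they do not concern resampling.

In this article we extend the theorem of \citet{eck} to growing $r$ and locate
the point at which it stops being true. Once independent components are no
longer assumed, skewness can shift the Wald matrix by an amount of order
$r^2/n$, while its fluctuations have order $\sqrt r$. We show that the residual
bootstrap reproduces this shift, but adds a shift of its own, which has order
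$r^3/n^2$ for light-tailed errors. Neither shift affects the slopes. We then
estimate the first shift from a hat matrix, accurately enough to cover all
$r=o(n)$. The skewness vector involved is that of \citet{mori}. Its effect on
Hotelling's statistic in fixed dimension appears in the expansions of
\citet{kano} and \citet{fujikoshi}.

\section{Bootstrap for the multivariate linear regression model with many
responses}

Consider the model
\begin{equation}\label{model}
  Y_i=\beta X_i+\varepsilon_i,\qquad (i=1,\dots,n),
\end{equation}
with $\beta\in\R^{r\times p}$ and independent, identically distributed errors
of mean zero and variance $\Sigma>0$. The matrices $\X$ and $\Y$ have rows
$X_i^T$ and $Y_i^T$. The design $\X$ is nonrandom with rank $p$ and leverages
$h_1,\dots,h_n$. We keep $p$ fixed, while $r$, $\X$ and the error law may
depend on $n$. We say that the model has an intercept if the first column of
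$\X$ is the vector of ones $\one$. The Euclidean, operator and Frobenius norms
are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. Put
$z_i=\Sigma^{-1/2}\varepsilon_i$ and let $z$ be a generic copy. Our assumptions
are:
\begin{itemize}
\item[(A1)] $E(x^Tz)^4\le K$ for all unit vectors $x$, with $K$ not depending
  on $n$;
\item[(A2)] $r\sum_{i=1}^n h_i^2\to0$.
\end{itemize}
Since $\sum_ih_i^2\ge p^2/n$, (A2) implies $r=o(n)$. It is equivalent to
$r=o(n)$ when $n^{-1}\X^T\X\to\Sigma_X>0$ and $n^{-1}\sum_i|X_i|^4$ is bounded.
Both assumptions hold in the setting of \citet{eck}. There $r$ and the error
law are fixed, and convergence of $n^{-1}\X^T\X$ along a single sequence
$X_1,X_2,\dots$ forces $\max_ih_i\to0$.

Let $\hat\beta=\Y^T\X(\X^T\X)^{-1}$. Let $\widehat F_n$ be the centered
empirical law of the residuals and $\Sighat$ its variance matrix. The
studentized coefficient matrix and the Wald matrix are
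$$
  T=\Sighat^{-1/2}(\hat\beta-\beta)(\X^T\X)^{1/2},\qquad Q=T^TT .
$$
For a nonrandom $p\times q$ matrix $L$ of rank $q$, the Wald matrix for
$\beta L$ is
$$
  Q_L=O_L^TQO_L,\qquad O_L=(\X^T\X)^{-1/2}L\{L^T(\X^T\X)^{-1}L\}^{-1/2}.
$$
Statistics that involve a singular inverse may be defined arbitrarily; the
proofs show that this event has vanishing probability.

A \emph{criterion} $t(Q_L)$ is a continuous, coordinatewise nondecreasing
function of the $\min(r,q)$ largest eigenvalues of $Q_L$. The classical tests
named above all use criteria; for instance, the Lawley--Hotelling criterion is
the trace. For random symmetric matrices $Q$ and $Q'$ define
$$
  D_L(Q',Q)=\sup_{t,\,x}\big|P\{t(Q'_L)\le x\}-P\{t(Q_L)\le x\}\big|,
$$
where the law of a resampled matrix is taken conditionally on the data. Suppose
that $D_L(Q',Q)\to_p0$, and that $t$ increases strictly when all its arguments
do, as the classical criteria do. Then the confidence region for $\beta L$
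obtained by comparing $t(Q_L)$ with the $1-\alpha$ quantile of $t(Q'_L)$ has
limiting coverage $1-\alpha$; see Lemma~\ref{transfer}.

Two features of the error law govern the results:
$$
  \tau=E\big\{|z|^2\min(1,|z|^2/n)^2\big\},\qquad
  \theta=n^{-1}\big|E(|z|^2z)\big|^2 .
$$
By (A1), $E|z|^4\le Kr^2$. Also $E(|z|^2;\,|z|^2\ge r/2)\ge r/2$. Hence, for
$r\le n$,
\begin{equation}\label{sizes}
  \frac{r^3}{8n^2}\le\tau\le\min\Big(\frac{Kr^2}{n},\frac{E|z|^6}{n^2}\Big),
  \qquad \theta\le\frac{Kr^2}{n}.
\end{equation}

\subsection{Residual resampling}

The first procedure is the one in \citet{freedman} and \citet{eck}, applied to
the Wald matrix.

\begin{center}
{\bf Algorithm 1.} Residual bootstrap for the Wald matrix.
\end{center}
\begin{itemize}
\item[Step 1.] Draw $\varepsilon_1^*,\dots,\varepsilon_n^*$ independently from
  $\widehat F_n$ and set $Y_i^*=\hat\beta X_i+\varepsilon_i^*$.
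\item[Step 2.] Refit the model to obtain $\hat\beta^*$ and $\Sighat^*$.
\item[Step 3.] Record
  $Q^*=(\X^T\X)^{1/2}(\hat\beta^*-\hat\beta)^T(\Sighat^*)^{-1}
  (\hat\beta^*-\hat\beta)(\X^T\X)^{1/2}$.
\item[Step 4.] Repeat, and use the quantiles of $t(Q_L^*)$ as critical values.
\end{itemize}

\begin{thm}\label{main}
Let model \eqref{model} satisfy (A1) and (A2). As $n\to\infty$:
\begin{itemize}
\item[a)] for fixed $k$ and nonrandom $O\in\R^{r\times k}$ with $O^TO=I_k$, the
  conditional law of
  $$\mathrm{vec}\{O^T\Sigma^{-1/2}(\hat\beta^*-\hat\beta)(\X^T\X)^{1/2}\}$$
  converges weakly, in probability, to $N(0,I_{kp})$;
\item[b)] $\|\Sigma^{-1/2}\Sighat^*\Sigma^{-1/2}-I_r\|_F=O_p(r/\sqrt n)$;
\item[c)] if $\tau=o(\sqrt r)$, then $D_L(Q^*,Q)\to_p0$ for every $L$;
\item[d)] if the model has an intercept and the first row of $L$ is zero, then
  $D_L(Q^*,Q)\to_p0$ with no condition on $\tau$.
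\end{itemize}
\end{thm}

For fixed $r$, parts a) and b) give the three conclusions of Theorem~1 in
\citet{eck}. Because we work with triangular arrays, they hold here in
probability rather than almost surely. The new content is in parts c) and d),
which concern the Wald matrix rather than the law of all $rp$ entries of $T$.
By \eqref{sizes}, part c) applies when $r=o(n^{2/3})$ with no moment beyond the
fourth, and when $r=o(n^{4/5})$ if $E|z|^6=O(r^3)$.

The next theorem shows that the condition in part c) is the right one. It also
compares the bootstrap with exact normal theory. Let $Q^\circ$ be the Wald
matrix for the same design with normal errors. Its law does not depend on
$\beta$ or $\Sigma$.

\begin{thm}\label{sharp}
Assume (A1) and (A2), let the model have an intercept, and take $L=I_p$.
\begin{itemize}
\item[a)] Suppose that $z$ and $-z$ have the same law. Then
  $D_L(Q^*,Q)\to_p0$ if and only if $\tau=o(\sqrt r)$. If
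  $\tau/\sqrt r\to\infty$, the coverage of the bootstrap Lawley--Hotelling
  region tends to one at every nominal level in $(0,1)$.
\item[b)] Suppose that $\tau=o(\sqrt r)$. Then $D_L(Q^\circ,Q)\to0$ if and only
  if $\theta=o(\sqrt r)$. If $\theta/\sqrt r\to\infty$, the coverage of the
  normal theory Lawley--Hotelling region tends to zero.
\end{itemize}
\end{thm}

Both theorems are proved in Section~\ref{sec:resid}.

\subsection{Skewness correction}

Theorem~\ref{sharp} shows that a different procedure is needed when $\tau$ is
not $o(\sqrt r)$. Let $\Proj$ be the orthogonal projection onto the column
space of the $n\times(p+r)$ matrix $(\X,\Y)$. Define
\begin{equation}\label{thetahat}
  \hat\delta_i=\frac1{1-\Proj_{ii}}-\frac n{n-r},\qquad
  \hat\theta=\sum_{i\ne j}\hat\delta_i\hat\delta_j\Proj_{ij},\qquad
  \bar u=n^{-1/2}(\X^T\X)^{-1/2}\X^T\one .
\end{equation}

\begin{center}
{\bf Algorithm 2.} Parametric bootstrap with a skewness correction.
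\end{center}
\begin{itemize}
\item[Step 1.] Compute $\hat\theta$ and $\bar u$ from \eqref{thetahat}.
\item[Step 2.] Run Steps 1--3 of Algorithm 1 with $N(0,\Sighat)$ in place of
  $\widehat F_n$. This gives a copy of $Q^\circ$.
\item[Step 3.] Record $Q^\dagger=Q^\circ+\hat\theta\,\bar u\bar u^T$.
\item[Step 4.] Repeat Steps 2--3, and use the quantiles of $t(Q^\dagger_L)$ as
  critical values.
\end{itemize}

\begin{thm}\label{corrected}
If (A1) and (A2) hold and the model has an intercept, then
$D_L(Q^\dagger,Q)\to_p0$ for every $L$.
\end{thm}

Thus four moments suffice for asymptotically exact inference about the whole
coefficient matrix throughout the range allowed by (A2). The proof is in
Section~\ref{sec:corr}.

\section{Examples}

In these examples the model has an intercept, $\sum_ih_i^2=O(1/n)$, $r=o(n)$
and $L=I_p$. Algorithm~2 is consistent in all three.

\subsection{Normal errors}

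Here $\tau\asymp r^3/n^2$, so Algorithm~1 is consistent exactly when
$r=o(n^{4/5})$. If $r\sim cn^{4/5}$, the proof of Theorem~\ref{sharp} shows
that the nominal $1-\alpha$ bootstrap Lawley--Hotelling region has limiting
coverage
\begin{equation}\label{coverage}
  \Phi\big\{\Phi^{-1}(1-\alpha)+c^{5/2}/\sqrt{2p}\big\},
\end{equation}
where $\Phi$ is the standard normal distribution function.

\subsection{Heavy-tailed errors}

Let the errors be multivariate $t$ with $k\in(4,6)$ degrees of freedom. Then
(A1) holds and $|z|^2=\rho\chi^2_r$, where $\rho$ is independent of $\chi_r^2$
and $P(\rho>x)\asymp x^{-k/2}$ for $x\ge1$. Integration gives
$\tau\asymp r(r/n)^{k/2-1}$. Hence Algorithm~1 is consistent exactly when
$r=o(n^{(k-2)/(k-1)})$. These exponents fill the interval between $2/3$ and
$4/5$.

\subsection{Skewed errors}

Let $s$ be a random sign, independent of $N\sim N(0,I_{r-1})$, and put
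$z=(s,(1+s/2)^{1/2}N^T)^T$. One response then predicts the spread of the
others. We have $\Var(z)=I_r$, (A1) holds with $K=4$, $E|z|^6=O(r^3)$, and
$\theta=(r-1)^2/(4n)$. When $n^{2/3}\ll r\ll n^{4/5}$, the coverage of the
normal theory Lawley--Hotelling region tends to zero, while that of the
residual bootstrap region tends to the nominal level.

\section{Theoretical details}

Our main device is to condition on the resampling indices rather than on the
data. Both $Q$ and $Q^*$ then become functions of quadratic forms in the
inverse of a weighted covariance matrix of the independent vectors $z_i$. We
study these forms with the leave-one-out identities familiar from random matrix
theory \citep{bs}.

Besides the martingale central limit theorem \citep[Corollary 3.1]{hh}, we use
three known facts.
\begin{itemize}
\item[(F1)] \citep{oliveira} Under (A1), with probability at least $1-\delta$
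  the smallest eigenvalue of $m^{-1}\sum_{i\le m}z_iz_i^T$ is at least
  $1-C[K\{r+2\log(2/\delta)\}/m]^{1/2}$, where $C$ is an absolute constant.
\item[(F2)] (Efron--Stein inequality) If $F$ is a square integrable function of
  independent variables and $F_i$ does not depend on the $i$th variable, then
  $\Var F\le\sum_iE(F-F_i)^2$.
\item[(F3)] \citep{hoeffding} If two conditionally independent replicates
  converge jointly in law to independent copies of $\xi$, then the conditional
  law of one replicate converges weakly, in probability, to the law of $\xi$.
  Indeed, the conditional mean of any bounded continuous function has the right
  limiting mean and vanishing variance.
\end{itemize}
By passing to subsequences we assume that $r$ is constant or tends to infinity.
The symbol $\lesssim$ hides constants that do not depend on $n$ or $r$, and $n$
is always large.

\subsection{Weighted quadratic forms}

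Angle brackets denote averages over $i$; for example,
$\av{wab}=n^{-1}\sum_iw_ia_ib_i$. Let $w_1,\dots,w_n$ be nonrandom nonnegative
integers that sum to $n$, at least half of them positive. A nonrandom array
$a=(a_i)$ of vectors of fixed dimension is \emph{admissible} if
\begin{equation}\label{adm}
  \av{(1+w)^4(1+|a|^2)}=O(1),\qquad r\av{|a|^4}/n\to0 .
\end{equation}
All arrays in this subsection are admissible. The estimates depend on the
weights and arrays only through the bounds in \eqref{adm}. Define
\begin{gather*}
  S=n^{-1}\sum_iw_iz_iz_i^T+n^{-2}I,\qquad R=S^{-1},\qquad
  G_{ij}=n^{-1}z_i^TRz_j,\qquad W_a=n^{-1/2}\sum_iz_ia_i^T,\\
  \Gamma(a,b)=W_a^TRW_b=\sum_{i,j}G_{ij}a_ib_j^T,\qquad
  \Xi(a,b)=n^{-1}\sum_{i\ne j}(z_i^Tz_j)\,a_ib_j^T .
\end{gather*}
The ridge $n^{-2}I$ is there only to make expectations finite. A subscript
$\I$, $i$ or $ij$ on $S$, $R$ or $W_a$ means that the corresponding vectors $z$
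are replaced by zero.

The spectral decomposition, Minkowski's inequality and (A1) give, for $B\ge0$,
\begin{equation}\label{mom}
  E(z^TBz)^2\le K(\tr B)^2,\quad E\{(x^Tz)^2z^TBz\}\le K|x|^2\tr B,\quad
  E(z_1^TBz_2)^4\le K^2\|B\|_F^4 .
\end{equation}
Direct expansion gives $E|\sum_ic_iz_i|^4\lesssim r^2(\sum_ic_i^2)^2$ for
scalars $c_i$. Variance calculations give
\begin{equation}\label{basic}
  \Xi(a,b)=O_p(\sqrt r),\qquad
  W_a^TW_a=r\av{aa^T}+\Xi(a,a)+o_p(\sqrt r).
\end{equation}

\begin{lem}\label{resolvent}
Let $|\I|\le2$ and $w_\I=1+\sum_{i\in\I}w_i$.
\begin{itemize}
\item[a)] $P(\|R_\I\|>6)\le e^{-cn}$ for some $c>0$. Suppose that $Z\ge0$ is at
  most $n^{O(1)}$ times a sum of $n^{O(1)}$ monomials in the $|z_j|$, each
  involving $O(1)$ indices and having degree at most four in each. Then, for
  fixed $k$, $E(\|R_\I\|^kZ)\le6^kEZ+O(e^{-cn/2})$.
\item[b)] $\|ER_\I-I\|+\|E(R_\I-I)^2\|\lesssim w_\I\,r/n$.
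\end{itemize}
\end{lem}

\begin{proof}
After removing any bounded number of indices, at least $n/3$ positive weights
remain. So (F1) and $r=o(n)$ give the probability bound for every index set of
bounded size. The event $\{\|R_\I\|>6\}$ is contained in the corresponding
event with the indices of a given monomial also removed, and the latter event
is independent of that monomial. Since $\|R_\I\|\le n^2$, part a) follows.

Put $\Delta=S_\I-I$. Then $\|E\Delta\|\le w_\I/n$, and \eqref{mom} gives
$E|\Delta x|^2\lesssim w_\I r/n$ for unit $x$. Part b) follows from part a) and
$R_\I-I=-R_\I\Delta=-\Delta+\Delta R_\I\Delta$.
\end{proof}

From now on we use part a), without comment, to remove powers of $\|R_\I\|$
from expectations. Note also that $\Gamma(a,b)=O_p(r)$.

Let $z_0$ be an independent copy of $z$ and $g_0=z_0^TRz_0/n$. For integers
$k\ge0$ put
$$
  \psi(k)=nE\frac{g_0}{1+kg_0},\qquad \lambda=nE\frac{g_0^2}{1+g_0},\qquad
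  \chi(k)=nE\frac{k(k-1)g_0^3}{(1+g_0)(1+kg_0)} .
$$
These quantities depend on the weights. They satisfy
\begin{equation}\label{psi}
  \psi(k)=\psi(0)-\lambda k+\chi(k),\qquad \lambda\lesssim r^2/n,\qquad
  0\le\chi(k)\lesssim k^2\tau .
\end{equation}

\begin{lem}\label{mean}
For scalar arrays $a$ and $b$,
\begin{align}
  \sum_ia_ib_iEG_{ii}&=r\av{ab}+\lambda\{\av{w^2}\av{ab}-\av{wab}\}
    +\av{ab\chi(w)}-\av{ab}\av{w\chi(w)}+O(r/n),\label{diag}\\
  \sum_{i\ne j}a_ib_jEG_{ij}&=\theta\av{wa}\av{wb}+O(\tau+r^{3/2}/n).
    \label{off}
\end{align}
If the law of $z$ is symmetric, then $EG_{ij}=0$ for $i\ne j$.
\end{lem}

\begin{proof}
With $g_i=z_i^TR_iz_i/n$, the Sherman--Morrison formula gives
$G_{ii}=g_i/(1+w_ig_i)$, a $1$-Lipschitz function of $g_i\geq0$. The variable
$g_i$ has the law of $z_0^TR_iz_0/n$. Moreover $R_i\ge R$ and
$E\tr(R_i-R)\le w_iE\tr(R_i^2)/n\lesssim w_ir/n$. Hence
$$nEG_{ii}=\psi(w_i)+O(w_ir/n).$$
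Since $\sum_iw_iG_{ii}=r-n^{-2}\tr R$, \eqref{psi} yields
$\psi(0)=r+\lambda\av{w^2}-\av{w\chi(w)}+O(r/n)$. This proves \eqref{diag}.

Now fix $i\ne j$. Write $B=R_{ij}$ and $g_{kl}=z_k^TBz_l/n$ for
$k,l\in\{i,j\}$. The rank two update formula gives
$$
  G_{ij}=\frac{g_{ij}}{(1+w_ig_{ii})(1+w_jg_{jj})-w_iw_jg_{ij}^2}
  =\frac{g_{ij}}{(1+w_ig_{ii})(1+w_jg_{jj})}+O(w_iw_j|g_{ij}|^3),
$$
because both denominators are at least one. By \eqref{mom},
$E|g_{ij}|^3\lesssim r^{3/2}/n^3$. Since $Ez=0$, the main term has conditional
mean $n^{-1}\mu_i^TB\mu_j$ given $B$, where
$$
  \mu_i=E_z\Big(z\,\frac{w_ig}{1+w_ig}\Big),\qquad g=z^TBz/n .
$$
Define the linear map $m(M)=E_z(z\,z^TMz)$ on symmetric matrices. Both
$|\mu_i|$ and $w_i|m(B)|/n$ are $O(w_i\|B\|r/n)$. By the Cauchy--Schwarz
inequality and \eqref{mom},
$$
  |\mu_i-w_im(B)/n|\le w_i^2\sup_{|x|=1}
  \big[E_z\{(x^Tz)^2g\}\,E_z\{g\min(1,g)^2\}\big]^{1/2}
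  \lesssim w_i^2(1+\|B\|)^2\sqrt{r\tau}/n .
$$
Put $\omega=(1+w_i)^2(1+w_j)^2$. Using $r^3/n^2\le8\tau$, we obtain
\begin{equation}\label{Gij}
  EG_{ij}=w_iw_jn^{-3}E\{m(B)^TB\,m(B)\}
  +O\{\omega n^{-2}(\tau+r^{3/2}/n)\}.
\end{equation}

Let $m_0=m(I)$ and $m_1=m(B-I)$, so that $|m_0|^2=n\theta\le Kr^2$. By (A1),
$|m(M)|$ is at most $\sqrt K$ times the sum of the absolute eigenvalues of $M$.
Lemma~\ref{resolvent}b) with $\I=\{i,j\}$ therefore gives
$$
  |Em_1|\lesssim w_\I r^2/n,\qquad E|m_1|^2\lesssim w_\I r^3/n,\qquad
  E|(B-I)m_0|^2\lesssim w_\I r^3/n .
$$
In the identity
$$
  m(B)^TB\,m(B)-|m_0|^2=m_0^T(B-I)m_0+2m_0^Tm_1+2m_1^T(B-I)m_0+m_1^TBm_1,
$$
each term on the right thus has expectation $O(w_\I r^3/n)$. So the first term
of \eqref{Gij} is $w_iw_j\theta/n^2+O(\omega\tau/n^2)$. Summation gives
\eqref{off}, since the omitted terms with $i=j$ contribute $O(\theta/n)$.
Finally, changing the sign of $z_i$ changes the sign of $G_{ij}$.
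\end{proof}

\begin{lem}\label{fluct}
$\Gamma(a,b)=E\Gamma(a,b)+\Xi(a,b)+o_p(\sqrt r)$.
\end{lem}

\begin{proof}
By polarization we may take $a=b$ scalar. Let $F=\Gamma(a,a)-\Xi(a,a)$ and let
$F_i$ be its value when $z_i$ is replaced by zero. For a given $i$ write
$W=W_{a,i}$, $x=n^{-1/2}z_i^TR_iW$ and $x'=n^{-1/2}z_i^TW$. The
Sherman--Morrison formula gives
\begin{equation}\label{update}
  \Gamma(a,a)-W^TR_iW=\frac{2a_ix+a_i^2g_i-w_ix^2}{1+w_ig_i}.
\end{equation}
The corresponding increment of $\Xi(a,a)$ is $2a_ix'$. Therefore
$$
  (F-F_i)^2\lesssim a_i^2(x-x')^2+a_i^2w_ix^2g_i+a_i^4g_i^2+w_i^2x^4 .
$$
By \eqref{mom}, each of $E(x^2g_i)$, $Eg_i^2$ and $Ex^4$ is $O(r^2/n^2)$. The
last three terms thus contribute $O\{(1+\av{a^4})r^2/n\}=o(r)$ to
$\sum_iE(F-F_i)^2$.

For the first term, $E(x-x')^2=n^{-1}E|(R_i-I)W|^2$ and
$(R_i-I)^2\le\|R_i\|(R_i-2I+S_i)$. Direct expansion gives
$$
  E|W|^2=r\av{a^2}-ra_i^2/n,\qquad E(W^TS_iW)\le E|W|^2+O(r^2/n).
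$$
Lemma~\ref{mean} and \eqref{sizes} give $E\Gamma(a,a)=r\av{a^2}+O(r^2/n)$.
Since $Ex^2\lesssim r/n$, \eqref{update} then gives
$E(W^TR_iW)\le r\av{a^2}+O\{r^2/n+|a_i|(r/n)^{1/2}+w_ir/n\}$. Together,
\begin{equation}\label{RW}
  E|(R_i-I)W_{a,i}|^2\lesssim r^2/n+(a_i^2+w_i)r/n+|a_i|(r/n)^{1/2}.
\end{equation}
Multiply by $a_i^2/n$ and sum. The result is $o(r)$, by \eqref{adm} and
$\av{|a|^3}^2\le\av{a^2}\av{a^4}$. Now (F2) gives $\Var F=o(r)$, and
$E\Xi(a,a)=0$.
\end{proof}

Define a symmetric $k\times k$ random matrix $\Xi_k$ as follows. If $r$ is
constant, $\Xi_k=r^{-1/2}(N^TN-rI_k)$, where $N$ is $r\times k$ with
independent standard normal entries. If $r\to\infty$, the entries of $\Xi_k$ on
and above the diagonal are independent centered normal variables, with variance
two on the diagonal and one above it. In both cases, disjoint diagonal blocks
are independent.

\begin{lem}\label{clt}
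If $\av{aa^T}\to I_k$, then $r^{-1/2}\Xi(a,a)\to^d\Xi_k$.
\end{lem}

\begin{proof}
For constant $r$, apply Lyapunov's theorem to $W_a$ and use \eqref{basic}.

Let $r\to\infty$. Fix a symmetric matrix $B$ and put $c_{ij}=a_i^TBa_j/n$ and
$V_j=\sum_{i<j}c_{ij}z_i$. Then $\tr\{B\,\Xi(a,a)\}=2\sum_jz_j^TV_j$ is a
martingale sum with variance $2r\{\tr B^2+o(1)\}$. The sum of the fourth
moments of its increments is at most a constant times
$$r^2\sum_j\Big(\sum_ic_{ij}^2\Big)^2\lesssim r^2\av{|a|^4}/n=o(r^2).$$
Its conditional variance is $4\sum_j|V_j|^2=4\sum_{i,l}d_{il}z_i^Tz_l$, where
$d_{il}=\sum_{j>\max(i,l)}c_{ij}c_{lj}$. We have
$\sum_{i,l}d_{il}^2\le(\sum_{i,j}c_{ij}^2)^2=O(1)$ and
$\sum_id_{ii}^2\lesssim\av{|a|^4}/n$. So the conditional variance itself has
variance $O(r+r^2\av{|a|^4}/n)=o(r^2)$. The martingale central limit theorem
and the Cram\'er--Wold device finish the proof.
\end{proof}

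\begin{lem}\label{transfer}
Let $C_n$ be nonrandom symmetric matrices, with $C_n\to rI_q$ if $r$ is
constant. Suppose that the laws of $r^{-1/2}(Q_L-C_n)$ and
$r^{-1/2}(Q'_L-C_n)$ converge weakly to that of $\Xi_q$, in probability in the
case of a conditional law. Then $D_L(Q',Q)\to_p0$. If $t$ increases strictly
when all its arguments do, the largest atom of the law of $t(Q_L)$ tends to
zero.
\end{lem}

\begin{proof}
Let $r\to\infty$. The set $\mathcal A=\{\xi:t(C_n+\sqrt r\xi)\le x\}$ is
decreasing in the positive semidefinite order. Its $\epsilon$-neighborhood lies
in $\mathcal A+\epsilon I$, and that of its complement lies in
$\mathcal A^c-\epsilon I$. Since $\Xi_q$ has a density, translating it by
$\pm\epsilon I$ changes its law by $o(1)$ in total variation as
$\epsilon\to0$. Convergence in the Prokhorov metric therefore implies
convergence uniformly over all such sets. Under strict monotonicity a level set
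of $t$ lies in $\mathcal A\setminus(\mathcal A-\epsilon I)$, which gives the
claim about atoms. For constant $r$, apply the same argument to the vector of
the $\min(r,q)$ largest eigenvalues, whose limit law has a density.
\end{proof}

\subsection{Residual resampling}\label{sec:resid}

Put
$$
  u_i=\sqrt n(\X^T\X)^{-1/2}X_i,\qquad
  v_i=\begin{pmatrix}u_i\\1-\bar u^Tu_i\end{pmatrix},\qquad
  \tilde v_i=\begin{pmatrix}u_i\\1\end{pmatrix},\qquad \nu=n\sum_ih_i^2 .
$$
Then $\av u=\bar u$, $J:=\av{vv^T}=\mathrm{diag}(I_p,1-|\bar u|^2)$ and
$\av{|v|^4}\lesssim\nu$. Also $\nu\ge1$, and (A2) says that $r\nu/n\to0$. Write
$\bar v=\av v$. If the model has an intercept, then $\bar u^Tu_i=1$ for all
$i$. In that case the last coordinate of $v$ vanishes, and we drop the last
coordinate from all arrays.

With unit weights, and ignoring the ridge,
$$
  \Sigma^{-1/2}(\hat\beta-\beta)(\X^T\X)^{1/2}=W_u,\qquad
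  \Sigma^{-1/2}\Sighat\Sigma^{-1/2}=S-n^{-1}W_vW_v^T .
$$
Every covariance matrix that we invert differs from the relevant $S$ by
$O_p(r/n)$ in norm. By Lemma~\ref{resolvent}, it has a bounded inverse with
probability tending to one, and the ridge changes the associated quadratic
forms by $O_p(r/n^2)$. We therefore omit the ridge from algebraic identities.
By the Woodbury formula, $Q$ is the leading $p\times p$ block of
$$\Psi(A)=A(I-A/n)^{-1},\qquad A=\Gamma(v,v).$$
For matrices $A_1$ and $A_2$ of norm $O_p(r)$,
\begin{equation}\label{Psi}
  \Psi(A_1)-\Psi(A_2)=(I-A_1/n)^{-1}(A_1-A_2)(I-A_2/n)^{-1}
  =A_1-A_2+o_p(\|A_1-A_2\|).
\end{equation}
With unit weights, exchangeability gives $nEG_{11}=r+O(r/n^2)$. Put
$\theta_n=n^2EG_{12}$. Lemmas~\ref{mean} and~\ref{fluct} give
\begin{equation}\label{real}
  A=rJ+\theta_n\bar v\bar v^T+\Xi(v,v)+o_p(\sqrt r),\qquad
  \theta_n=\theta+O(\tau+r^{3/2}/n)=O(r^2/n).
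\end{equation}
If there is an intercept, then $|\bar u|=1$, and \eqref{Psi} gives
\begin{equation}\label{realQ}
  Q=c_nI+\theta_n'\bar u\bar u^T+\Xi(u,u)+o_p(\sqrt r),\qquad
  c_n=\frac{nr}{n-r},\quad \theta_n'=\frac{n^2\theta_n}{(n-r)(n-r-\theta_n)} .
\end{equation}
For symmetric errors, and in particular for $Q^\circ$, we have
$\theta_n=\theta'_n=0$.

We turn to the resampled data. The centered residuals, multiplied by
$\Sigma^{-1/2}$, are $e_j=z_j-n^{-1/2}W_v\tilde v_j$. Let
$\pi(1),\dots,\pi(n)$ be the resampling indices, which are independent of the
errors. Define
$$
  w_j=\#\{i:\pi(i)=j\},\quad b_j=\sum_{i:\pi(i)=j}v_i-\bar v,\quad
  a_j=b_j-\av{bu^T}u_j,\quad f_j=w_j\tilde v_j,\quad
  y_j=\begin{pmatrix}v_j\\f_j\end{pmatrix}.
$$
In formulas for starred quantities, $S$ and $\Gamma$ use these weights. Since
$\sum_je_j=0$ and $\sum_jb_j=0$, we have $n^{-1/2}\sum_ie_{\pi(i)}v_i^T=W_a$.
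Expanding $e_je_j^T$ gives
\begin{equation}\label{Sstar}
  S^*:=n^{-1}\sum_jw_je_je_j^T=S-n^{-1}W_y\Lambda W_y^T,\qquad
  \Lambda=\begin{pmatrix}-\av{w\tilde v\tilde v^T}&I\\I&0\end{pmatrix}.
\end{equation}
Hence $Q^*$ is the leading block of $\Psi(A^*)$, where
\begin{equation}\label{Astar}
  A^*=W_a^T(S^*)^{-1}W_a=\Gamma(a,a)+n^{-1}\Gamma(a,y)\Lambda
  \{I-n^{-1}\Gamma(y,y)\Lambda\}^{-1}\Gamma(y,a).
\end{equation}

\begin{lem}\label{weights}
With probability tending to one, at least half of the $w_j$ are positive. The
arrays $a$ and $y$ satisfy \eqref{adm} with $O_p(1)$ and convergence in
probability. Moreover $\av{av^T}=O_p(n^{-1/2})$, and
$\av{aa'^T}=O_p(n^{-1/2})$ for an independent replicate $a'$. Up to errors
$O_p\{(\nu/n)^{1/2}\}=o_p(r^{-1/2})$,
\begin{equation}\label{poisson}
  \av{w^2}=2,\qquad \av{wa}=\bar v,\qquad \av{aa^T}=J,\qquad \av{waa^T}=2J .
\end{equation}
\end{lem}

\begin{proof}
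The empirical law of the multinomial counts converges in probability to the
Poisson law with mean one, and each $w_j$ has bounded moments of all orders.
This gives the first claim. Given the counts, $b_j+\bar v$ is a sum of $w_j$
draws without replacement from the $v_i$. Hence
$E(|b_j+\bar v|^k\mid w)\le w_j^k\av{|v|^k}$ for $k=2,4$. Markov's inequality
now gives \eqref{adm} for $b$ and $y$.

For any array $x$ independent of $\pi$,
$$\av{bx^T}=n^{-1}\sum_iv_i(x_{\pi(i)}-\av x)^T$$
has conditional second moment $O(\av{|x|^2}/n)$. In particular
$\av{bu^T}=O_p(n^{-1/2})$. So $a$ satisfies \eqref{adm}, the two cross averages
are $O_p(n^{-1/2})$, and it is enough to prove \eqref{poisson} with $b$ in
place of $a$.

The pair $(w_j-1,b_j)$ is the sum over $i$ of the independent centered vectors
$(1_{\{\pi(i)=j\}}-1/n)(1,v_i)$. Its second and third moments are additive over
$i$, which shows that \eqref{poisson} holds in expectation up to $O(1/n)$.
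Deleting the $i$th draw changes each of the four averages by
$O\{n^{-1}(1+w_j)(1+|b_j|^2+|v_i|^2)\}$, where $j=\pi(i)$ and $w_j,b_j$ are
computed without that draw. This change has second moment
$O\{n^{-2}(\nu+|v_i|^4)\}$. By (F2), the four variances are $O(\nu/n)$.
\end{proof}

We may thus apply Lemmas~\ref{resolvent}--\ref{clt} conditionally on $\pi$. For
the slopes we also need a permutation moment bound, of the kind used in the
robustness study of \citet{mardia}.

\begin{lem}\label{perm}
Let $x\in\R^n$ satisfy $\av x=0$ and $\av{x^2}=1$, and let $V$ be a uniform
random permutation of $x$. For symmetric $M$ and any vector $\ell$,
$$
  E(V^TMV-\tr M)^2\lesssim\av{x^4}\|M\|_F^2,\qquad E(V^T\ell)^2\le2|\ell|^2 .
$$
\end{lem}

\begin{proof}
The variance matrix of $V$ has norm $n/(n-1)$, which proves the second bound.
Applied to $x^2-1$, the same fact handles $\sum_iM_{ii}(V_i^2-1)$. By H\"older's
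inequality, every monomial of degree four in the $V_i$ has mean at most
$\av{x^4}$ in absolute value. From
$E(V_{k+1}\mid V_1,\dots,V_k)=-(V_1+\dots+V_k)/(n-k)$ we obtain
$$
  |EV_1^2V_2V_3|\lesssim\av{x^4}/n,\qquad
  |EV_1V_2V_3V_4|\lesssim\av{x^4}/n^2 .
$$
In the expansion of $(\sum_{i\ne j}M_{ij}V_iV_j)^2$, the absolute coefficients
of the terms with two, three and four distinct indices sum to $O(\|M\|_F^2)$,
$O(n\|M\|_F^2)$ and $O(n^2\|M\|_F^2)$, respectively. The first bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
The matrix in part a) consists of the first $p$ columns of $O^TW_a$. Condition
on two independent sets of resampling indices. Lemma~\ref{weights}, (A1) and
Lyapunov's theorem show that the two replicates converge to independent
standard normal matrices. Part a) follows from (F3).

Next, $\Sigma^{-1/2}\Sighat^*\Sigma^{-1/2}=S^*-n^{-1}W_aW_a^T$. By
\eqref{Sstar}, this differs from $S$ by a matrix of bounded rank and norm
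$O_p(r/n)$. Variance calculations give
\begin{equation}\label{SF}
  \|S-I\|_F=O_p(r/\sqrt n),\qquad \tr S=r+O_p(r/\sqrt n),
\end{equation}
and part b) follows.

For part c), Lemmas~\ref{mean}, \ref{fluct} and~\ref{weights} give
$\Gamma(a,v)=O_p(r^2/n+\sqrt r)$. The lower right block of $\Lambda$ is zero,
so every term of $\Gamma(a,y)\Lambda\Gamma(y,a)$ contains $\Gamma(a,v)$ or its
transpose. All the forms are $O_p(r)$. Thus \eqref{Astar} gives
$$A^*=\Gamma(a,a)+O_p(r^3/n^2+r^{3/2}/n).$$
By \eqref{poisson}, the coefficient of $\lambda$ in the conditional mean of
$\Gamma(a,a)$ is
$$\av{w^2}\av{aa^T}-\av{waa^T}=o_p(r^{-1/2}).$$
This cancellation removes an unwanted term of order $r^2/n$. It reflects the
unit third central moment of the Poisson weights, a condition familiar from the
wild bootstrap \citep{liu}. Since $\lambda,\theta=O(r)$, we conclude that
\begin{equation}\label{boot}
  A^*=rJ+\theta\bar v\bar v^T+\Xi(a,a)+O_p(\tau)+o_p(\sqrt r).
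\end{equation}
Suppose that $\tau=o(\sqrt r)$. Let $O$ be $O_L$ with a row of zeros appended,
and put $C_n=O^T\Psi(rJ+\theta\bar v\bar v^T)O$. By \eqref{Psi}, \eqref{real}
and \eqref{boot},
\begin{equation}\label{both}
  Q_L=C_n+\Xi(O^Tv,O^Tv)+o_p(\sqrt r),\qquad
  Q_L^*=C_n+\Xi(O^Ta,O^Ta)+o_p(\sqrt r).
\end{equation}
Lemma~\ref{clt} applies to $O^Tv$. By Lemma~\ref{weights}, it also applies to
the array obtained by stacking $O^Ta$ and $O^Ta'$. So two replicates of
$r^{-1/2}(Q^*_L-C_n)$ converge to independent copies of $\Xi_q$. Part c)
follows from (F3) and Lemma~\ref{transfer}.

For part d), let the columns of $O_\perp$ be an orthonormal basis of
$\bar u^\perp$, and put $x_i=O_\perp^Tu_i$. Then $\av x=0$ and $\av{xx^T}=I$.
We treat the original and the resampled data together. Let $Z$ be the
column-centered matrix with rows $z_i^T$ in the first case, and with rows
$e_{\pi(i)}^T$ in the second. Put $S_c=Z^TZ/n$, and let $W$ be $W_uO_\perp$ or
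$W_aO_\perp$, respectively. The matrix $O_\perp^TQO_\perp$, or its starred
version, equals $\Psi(W^TS_c^{-1}W)$. Furthermore
$$
  W^TS_c^{-1}W=W^TW+\sum_{i,j}M_{ij}x_ix_j^T,\qquad
  M=n^{-1}Z(S_c^{-1}-I)Z^T .
$$
The matrices $M$ and $I-S_c$ have the same nonzero eigenvalues. Since $S_c-S$
has bounded rank and norm $O_p(r/n)$, \eqref{SF} shows that $\|M\|_F$ and
$\tr M$ are $O_p(r/\sqrt n)$. The rows of $Z$ are exchangeable. Conditionally
on their unordered values, Lemma~\ref{perm} and polarization give
$$\sum_{i,j}M_{ij}x_ix_j^T=O_p\{r(\nu/n)^{1/2}\}=o_p(\sqrt r).$$
If the first row of $L$ is zero, then $O_L^T\bar u=0$. Hence \eqref{basic},
\eqref{Psi} and \eqref{poisson} give \eqref{both} with $C_n=c_nI_q$. We finish
as in part c).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{sharp}]
In part b), \eqref{real} and \eqref{realQ} give
$\theta_n'=\{1+o(1)\}\theta+o(\sqrt r)$. If $\theta=o(\sqrt r)$, apply
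Lemmas~\ref{clt} and~\ref{transfer}. Otherwise $\theta/\sqrt r$ is bounded away
from zero along a subsequence, on which $r\to\infty$ by \eqref{sizes}. There
both $r^{-1/2}(\tr Q-pc_n-\theta_n')$ and $r^{-1/2}(\tr Q^\circ-pc_n)$ tend to
$N(0,2p)$. This proves the remaining claims of part b).

In part a), sufficiency is Theorem~\ref{main}c). For the converse, pass to a
subsequence on which $\tau/\sqrt r$ is bounded away from zero. Again
$r\to\infty$, and every $o_p(\sqrt r)$ term is $o_p(\tau)$. Put
$\gamma=r/n$ and $d_j=\bar u^Ta_j$. Then $d_j=w_j-1-\av{(w-1)u^T}u_j$, with
$\av{(w-1)u^T}=O_p(n^{-1/2})$. We have $\av{du}=0$. Exchangeability of the
counts and Lemma~\ref{perm} give $\av{wdu}=\bar u+o_p(1)$. Since $\theta=0$,
Lemmas~\ref{mean} and~\ref{fluct} give
$$
  \Gamma(u,d)=-\lambda\bar u+o_p(r^2/n)+O_p(\tau),\qquad
  \Gamma(f,d)=r\bar u+o_p(r),\qquad \Gamma(u,u)=rI+o_p(r).
$$
Expand the inverse in \eqref{Astar} to first order. The remainder contributes
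$O_p(r^4/n^3)=o_p(\tau)$, so
\begin{equation}\label{third}
  \bar u^TA^*\bar u=\Gamma(d,d)-2\gamma\lambda+n\gamma^3+o_p(\tau).
\end{equation}

The off-diagonal part of the conditional mean of $\Gamma(d,d)$ vanishes by
symmetry. Let $N$ be an independent Poisson variable with mean one, and take
the following expectations conditionally on $\pi$. We use \eqref{diag},
\eqref{poisson}, the bound $\chi(k)\lesssim k^2\tau$, and the convergence of
the empirical law of the counts together with its moments. They give
$$
  E\Gamma(d,d)=r+E\big[\{(N-1)^2-N\}\chi(N)\big]+o_p(\tau).
$$
The polynomial $(N-1)^2-N=N(N-1)-2N+1$ is orthogonal to $1$ and $N$, so
\eqref{psi} lets us replace $\chi$ by $\psi$. The expectation on the right then
equals $E\{\psi(N+2)-2\psi(N+1)+\psi(N)\}$. Hence \eqref{third} becomes
$\bar u^TA^*\bar u=r+s_n+\Xi(d,d)+o_p(\tau)$, where $s_n=nEH(g_0)$ and
$$
  H(g)=E\frac{2g^3}{(1+Ng)\{1+(N+1)g\}\{1+(N+2)g\}}
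  -\frac{2\gamma g^2}{1+g}+\gamma^3 .
$$

There is an absolute $\epsilon>0$ such that the first term is at least $1.8g^3$
for $g\le\epsilon$. Since $2\gamma g^2-\gamma^3\le1.1g^3$, we have
$H(g)\ge0.7g^3$ there. For $g>\epsilon$, the event $N=0$ makes the first term
at least a constant times $g$, while the subtracted term is at most
$2\gamma g$. As $\gamma\to0$, it follows that $H(g)\gtrsim g\min(1,g)^2$ for
all $g\ge0$. Now $g_0\ge|z_0|^4/(n\,z_0^TSz_0)$. By Markov's inequality,
$g_0\ge|z_0|^2/(4n)$ with probability at least one half given $z_0$. Therefore
$s_n\gtrsim\tau$ with probability tending to one.

By \eqref{boot}, $A^*-rI=O_p(\tau)$. Use \eqref{Psi} in the direction $\bar u$,
and the proof of Theorem~\ref{main}d) on $\bar u^\perp$. This gives
\begin{equation}\label{trace}
  \tr Q^*=pc_n+s_n+\tr\Xi(a,a)+o_p(\tau).
\end{equation}
Unconditionally, then, $\limsup P(\tr Q^*\le pc_n)<1/2$, while
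$P(\tr Q\le pc_n)\to1/2$ by \eqref{realQ}. So the bootstrap is inconsistent. If
$\tau/\sqrt r\to\infty$, every fixed conditional quantile of
$r^{-1/2}(\tr Q^*-pc_n)$ tends to infinity in probability, and the coverage
tends to one.

Finally, for normal errors, Lemma~\ref{resolvent} shows that $g_0/\gamma\to_p1$
with bounded moments of every order. Then $s_n=\{1+o_p(1)\}r^3/n^2$, and
\eqref{trace} together with (F3) gives \eqref{coverage}.
\end{proof}

\subsection{Skewness correction}\label{sec:corr}

All weights now equal one. Let $G^\circ$ be the matrix $G=(G_{ij})$ with its
diagonal set to zero. Since $0\le G\le I$, we have $\|G^\circ\|\le1$. Put
$\kappa=n/(n-r)$ and
$$\delta_i=(1-G_{ii})^{-1}-\kappa=1+g_i-\kappa .$$
By \eqref{mom}, $|\delta|^2=O_p(r^2/n)$.

\begin{lem}\label{loo}
$\delta^TG^\circ\one=-\kappa\theta_n+o_p(\sqrt r)$ and
$\delta^TG^\circ\delta=\kappa^2\theta_n+o_p(\sqrt r)$.
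\end{lem}

\begin{proof}
Lemma~\ref{fluct} gives
$\one^TG^\circ\one=\theta_n+\Xi(\one,\one)+o_p(\sqrt r)$. Since $\kappa\to1$,
it suffices to show that
\begin{equation}\label{claims}
  (\kappa\one+\delta)^TG^\circ\one=\Xi(\one,\one)+o_p(\sqrt r),\qquad
  (\kappa\one+\delta)^TG^\circ\delta=o_p(\sqrt r).
\end{equation}
For any scalar array $c$, the Sherman--Morrison formula gives
\begin{equation}\label{ident}
  (\kappa\one+\delta)^TG^\circ c=n^{-1/2}\sum_iz_i^TR_iW_{c,i},\qquad
  R_iW_{c,i}-R_{ij}W_{c,ij}=\frac{R_{ij}z_j}{\sqrt n}\,\frac{c_j-x}{1+g}.
\end{equation}
Here $x=n^{-1/2}z_j^TR_{ij}W_{c,ij}$ and $g=z_j^TR_{ij}z_j/n$, so that
$|R_{ij}z_j|^2/n\le\|R_{ij}\|g$.

Suppose that the random vector $F_i$ does not depend on $z_i$, and that
$F_{ij}$ depends on neither $z_i$ nor $z_j$. For $i\ne j$, integration over
$z_j$ and over $z_i$ shows that
$$E(z_i^TF_i\,z_j^TF_j)=E\{z_i^T(F_i-F_{ij})\,z_j^T(F_j-F_{ji})\}.$$
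Consequently
\begin{equation}\label{second}
  E\Big(n^{-1/2}\sum_iz_i^TF_i\Big)^2\le n^{-1}\sum_iE|F_i|^2
  +n^{-1}\sum_{i\ne j}E|F_i-F_{ij}|^2 .
\end{equation}

For the first claim in \eqref{claims}, take $F_i=(R_i-I)W_{\one,i}$ and
$F_{ij}=(R_{ij}-I)W_{\one,ij}$. By \eqref{RW}, $E|F_i|^2=o(r)$. By
\eqref{ident},
$$F_i-F_{ij}=n^{-1/2}\{(R_{ij}-I)z_j-R_{ij}z_j(x+g)/(1+g)\}.$$
Lemma~\ref{resolvent} and \eqref{mom} then give
$$
  E|F_i-F_{ij}|^2\lesssim n^{-1}E\|R_{ij}-I\|_F^2+E\{\|R_{ij}\|(gx^2+g^2)\}
  \lesssim r^2/n^2 .
$$
So the right side of \eqref{second} is $o(r)$, as required.

For the second claim, we first replace $\delta_j$ by
$c_j=1+z_j^T(ER_1)z_j/n-\kappa$. This depends only on $z_j$, and
$Ec_j^2\lesssim r^2/n^2$. For a fixed vector $\ell$, (F2) gives
$$
  \Var(\ell^TR_j\ell)\le n^{-2}\sum_{k\ne j}E(\ell^TR_{jk}z_k)^4
  \lesssim|\ell|^4/n .
$$
Conditioning on $z_j$ and summing over $j$, we find
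$E|\delta-c|^2\lesssim r^2/n^2$. Also
$|G^\circ(\kappa\one+\delta)|=O_p(\sqrt r)$, because
$|G\one|^2\le\Gamma(\one,\one)$ and $\sum_iG_{ii}^2\le r$. Replacing the
right-hand factor $\delta$ by $c$ therefore costs
$O_p(r^{3/2}/n)=o_p(\sqrt r)$.

Now take $F_i=R_iW_{c,i}$ and $F_{ij}=R_{ij}W_{c,ij}$. For every $\I$ we have
$|R_\I W_{c,\I}|^2\le\|R_\I\|\,W_{c,\I}^TR_\I W_{c,\I}\le\|R_\I\||c|^2$. Hence
$E|F_i|^2\lesssim r^2/n$ and, by \eqref{ident},
$$E|F_i-F_{ij}|^2\le2E\{\|R_{ij}\|(c_j^2+x^2)\}\lesssim r^2/n^2 .$$
The right side of \eqref{second} is $O(r^2/n)=o(r)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{corrected}]
By \eqref{realQ} and Lemmas~\ref{clt} and~\ref{transfer}, it is enough to prove
that $\hat\theta=\theta_n'+o_p(\sqrt r)$. Removing the ridge changes $G$ by
$O_p(n^{-2})$ in norm, and changes the $g_i$ by factors that are uniformly
$1+O_p(n^{-2})$. Lemma~\ref{loo} is unaffected, so we now take $G$ to be the
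exact projection onto the column space of the error matrix. Let $U$ have rows
$u_i^T$. The column space of $(\X,\Y)$ is spanned by $\X$ and the error matrix.
Therefore
\begin{equation}\label{proj}
  \Proj=G+n^{-1}(I-G)U(I-A/n)^{-1}U^T(I-G).
\end{equation}

The $i$th row of $(I-G)U$ is $(u_i-x_i)^T/(1+g_i)$, where
$x_i=n^{-1/2}W_{u,i}^TR_iz_i$ and $E|x_i|^4\lesssim r^2/n^2$. Thus
$$
  \Proj_{ii}=G_{ii}+\frac{k_i}{(1+g_i)^2},\qquad
  \hat\delta_i-\delta_i=\frac{k_i}{1-k_i/(1+g_i)},\qquad
  k_i=n^{-1}(u_i-x_i)^T(I-A/n)^{-1}(u_i-x_i).
$$
By (A2), $\sum_ik_i^2=O_p(\nu/n)=o_p(1/r)$. It follows that
$|\hat\delta-\delta|=o_p(r^{-1/2})$ and $\sum_i\delta_i^2k_i=o_p(\sqrt r)$. The
off-diagonal part of $\Proj$ has norm at most one. So \eqref{proj} gives
$$
  \hat\theta=\delta^TG^\circ\delta+n^{-1}\xi^T(I-A/n)^{-1}\xi+o_p(\sqrt r),
  \qquad \xi=U^T(I-G)\delta .
$$

We have $U\bar u=\one$ and $\sum_i(1-G_{ii})\delta_i=n-\kappa(n-r)=0$. Hence,
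by Lemma~\ref{loo},
$$\bar u^T\xi=-\one^TG^\circ\delta=\kappa\theta_n+o_p(\sqrt r).$$
The vector $(I-G)\delta$ has exchangeable coordinates and norm at most
$|\delta|$. By the second bound in Lemma~\ref{perm}, the components of $\xi$
orthogonal to $\bar u$ are $O_p(r/\sqrt n)=o_p(\sqrt r)$. Finally,
$A=rI+\theta_n\bar u\bar u^T+O_p(\sqrt r)$ by \eqref{real}. Using
Lemma~\ref{loo} once more,
$$
  \hat\theta=\kappa^2\theta_n+\frac{\kappa^2\theta_n^2}{n-r-\theta_n}
  +o_p(\sqrt r)=\theta_n'+o_p(\sqrt r).
$$
This proves the theorem.
\end{proof}

\end{document}
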